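# On the Number of Worlds Needed for Dynamic-Limited Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic-limited revision orders only a subset of the possible worlds, and was proposed partly to make epistemic states cheaper to represent. We study how small this subset can be if the operator must agree with an AGM revision operator on up to $t$ inputs followed by a query, each mentioning at most $k$ of the $n$ atoms. Over the original signature and starting from ignorance, all $2^n$ worlds are needed if $k(t+1)\ge n$. Below this threshold, $O(n^{2k})$ worlds suffice for natural and lexicographic revision. For fixed $k\ge2$ and $t$, the worst case over all initial states is $(1+o(1))\binom{n}{k(t+1)}$. With one additional atom, $O(n^{2k})$ worlds suffice for every AGM operator and arbitrarily many inputs, and our bound is asymptotically optimal for fixed $k\ge2$. Starting from ignorance, credibility-limited and inherence-limited operators need $2^n$ worlds for this task, however many atoms are added. Finally, for fixed $k\ge2$, we determine which sets of eighteen iteration postulates allow lexicographic revision to be simulated with polynomially many worlds.

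## 1 Introduction

In the AGM theory (Alchourrón, Gärdenfors and Makinson 1985) and its extension to iteration (Darwiche and Pearl 1997), revision is guided by a total preorder over all possible worlds. Credibility-limited revision (Hansson et al. 2001; Booth et al. 2012) orders only some worlds, which in the version of Booth et al. include all models of the current beliefs. The dynamic-limited revision of Sauerwald, Kern-Isberner and Beierle (2021), henceforth SKB, allows any non-empty set of worlds as the domain of the preorder.

One of the two motivations given by SKB is that a preorder over $2^n$ worlds is too large to store. Their results characterise the operators, but do not say how many worlds can be saved. We know of no such bound in later work on limited revision, e.g. (Sauerwald 2024; Booth and Varzinczak 2026). Liberatore (2023) compares the sizes of exact representations of total preorders, and asks how to shrink a preorder while losing little information. Guralnik and Koditschek (2018) design a different kind of iterated revision for agents with limited resources.

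A small domain must reject some consistent inputs. We therefore ask for agreement with AGM revision only on short formulas. Answering restricted queries from a few selected models is the idea behind characteristic models (Kautz, Kearns and Selman 1993; Khardon and Roth 1994). The new difficulty is iteration, because the faithfulness condition of SKB ties each domain to the outcome of the preceding revision.

**Example 1.** An agent knows nothing about 100 switches. It receives reports such as "switch 7 is on", and is asked about single switches. Its answers should be those of lexicographic revision. For up to 98 reports, a dynamic-limited operator with 5051 worlds per state suffices. For 99 reports, every dynamic-limited operator needs all $2^{100}$ worlds. If the agent may use one further atom, which no report or question mentions, then 5051 worlds suffice for any number of reports. A credibility-limited operator still needs $2^{100}$.

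We call the largest size of a domain the *width* of a simulation. Our main contributions are:

- A sharp threshold and a tight trade-off between width and number of revisions, when no atoms are added.
- A simulation of every AGM operator on inputs and queries of bounded size, with one additional atom and polynomial width. This separates dynamic-limited revision exponentially from credibility-limited and inherence-limited revision.
- For fixed $k\ge2$, a classification of all sets of the iteration postulates in SKB by the width needed to simulate lexicographic revision.

Section 2 fixes notation, and Section 3 defines simulations. Section 4 treats the original signature, and Section 5 adds an atom. Subclasses and iteration postulates are the subject of Section 6. Section 7 concludes. Proofs follow in the supplementary material.

## 2 Formal Background

**Propositional Logic and Preorders.** Let $\Sigma=\{x_1,\dots,x_n\}$, with $n\ge2$, and let $\Omega$ be its set of worlds. We also use finite signatures $\Sigma'\supseteq\Sigma$. For a set $X$ of worlds, $X\cap\alpha$ is the set of models of $\alpha$ in $X$, and $X$ *meets* $\alpha$ if this set is non-empty. The formula $\varphi_X$ has exactly the models $X$; we omit braces in the subscript.

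A *$d$-term* is a consistent conjunction of at most $d$ literals over $\Sigma$, possibly $\top$. A *$d$-clause* is the negation of a $d$-term. We write $X\approx_dY$ if $X$ and $Y$ meet the same $d$-terms, or equivalently, satisfy the same $d$-clauses. For $k\ge1$, a *$k$-input* is a consistent formula equivalent to one over at most $k$ atoms of $\Sigma$. We put
$$B(n,d)=\sum_{i=0}^{d}\binom ni .$$
The equivalence classes of a total preorder are its *layers*. The *flat* preorder has one layer.

**AGM Revision.** An AGM revision operator $*$ assigns to each consistent epistemic state $\Psi$ a total preorder $\le_\Psi$ on $\Omega$ with lowest layer $\mathrm{Mod}(\Psi)$, such that
$$\mathrm{Mod}(\Psi*\alpha)=\min(\Omega\cap\alpha,\le_\Psi).$$
In particular, $\mathrm{Mod}(\Psi*\alpha)=\mathrm{Mod}(\Psi)\cap\alpha$ if the latter set is non-empty. Initial states $\Psi$ are always consistent. We call $\Psi$ *ignorant* if $\mathrm{Mod}(\Psi)=\Omega$.

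Two standard operators have total preorders as their states. *Natural revision* (Boutilier 1996) moves the minimal models of $\alpha$ to a new lowest layer. *Lexicographic revision* (Nayak 1994) moves all models of $\alpha$ below all other worlds. Both preserve the remaining comparisons.

**Dynamic-Limited Revision.** We write $K_\Gamma$ for $\mathrm{Mod}(\Gamma)$.

**Definition 1** (SKB, Definitions 10–13). An operator $\star$ is *dynamic-limited* if each state $\Gamma$ has a non-empty set $S_\Gamma$ of worlds and a total preorder $\preceq_\Gamma$ on it, with lowest layer $M_\Gamma$, such that
$$K_\Gamma\cap S_\Gamma\ne\emptyset\ \Rightarrow\ M_\Gamma=K_\Gamma\cap S_\Gamma, \tag{F}$$
$$K_{\Gamma\star\alpha}=\begin{cases}\min(S_\Gamma\cap\alpha,\preceq_\Gamma)&\text{if $S_\Gamma$ meets $\alpha$,}\\ K_\Gamma&\text{otherwise.}\end{cases}\tag{LR}$$

Condition (F) is *faithfulness*. We regard the assignment as part of the operator, and use the semantic descriptions of two subclasses. The operator is *credibility-limited* if always $K_\Gamma\subseteq S_\Gamma$. It is *inherence-limited* if $S_\Gamma$ is the same in all states.

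The *scope* $\mathit{Scp}(\Gamma)$ consists of all $\alpha$ with $\Gamma\star\alpha\models\alpha$. SKB also define *reasonable* formulas, for which we need only the following characterisation.

**Proposition 2** (SKB, Proposition 19 and Theorem 20). *For a dynamic-limited operator, $\alpha$ is reasonable in $\Gamma$ iff $\emptyset\neq\mathrm{Mod}(\alpha)\subseteq S_\Gamma$. Moreover, $\alpha\in\mathit{Scp}(\Gamma)$ iff $S_\Gamma$ meets $\alpha$ or $\Gamma\models\alpha$.*

## 3 Simulation and Width

We now make agreement on short formulas precise.

**Definition 3.** Let $*$ be an AGM operator over $\Sigma$, let $\star$ be a dynamic-limited operator over $\Sigma'\supseteq\Sigma$, and let $1\le t\le\infty$. The pair $(\star,\Gamma)$ is a *$(k,t)$-simulation* of $(*,\Psi)$ if
$$K_{\Gamma\star\alpha_1\star\dots\star\alpha_j}\approx_k\mathrm{Mod}(\Psi*\alpha_1*\dots*\alpha_j)$$
for every finite sequence of $k$-inputs with $0\le j\le t$. Its *width* is the largest $|S_\Delta|$ among the states $\Delta$ reached by these sequences. The atoms in $\Sigma'\setminus\Sigma$ are *additional*.

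The states of $\star$ may carry any further information. Our lower bounds therefore apply even to operators that remember all inputs and know $*$ and $\Psi$.

One revision already constrains the lowest layer beyond what a query reveals.

**Lemma 4.** *If $(\star,\Gamma)$ is a $(k,1)$-simulation of $(*,\Psi)$, then $M_\Gamma\approx_{2k}\mathrm{Mod}(\Psi)$.*

For upper bounds we keep a most plausible model of each short term.

**Definition 5.** Let $\le$ be a total preorder on $\Omega$, and let $\emptyset\ne X\subseteq\Omega$. A set $C\subseteq X$ is a *$d$-core* of $X$ if, for every $\omega\in X$ and every $d$-term $\tau$ true in $\omega$, some $\omega'\in C\cap\tau$ satisfies $\omega'\le\omega$.

A $d$-core of a $d$-core of $X$ is again a $d$-core of $X$. Part (a) below rests on the bound of Samei et al. (2012) for recursive teaching.

**Lemma 6.** *In the setting of Definition 5:*

*(a) $X$ has a $d$-core with at most $B(n,d)$ worlds.*

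*(b) If $C$ is a $(k+e)$-core of $X$ and $X$ meets the $k$-input $\alpha$, then $\min(C\cap\alpha,\le)$ is a subset of $\min(X\cap\alpha,\le)$ that meets the same $e$-terms.*

## 4 Simulation over the Original Signature

**Starting from Ignorance.** Once the inputs and the query can together mention every atom, not a single world can be saved.

**Theorem 7.** *Consider simulations without additional atoms, and let $t$ be finite.*

*(a) If $k(t+1)\ge n$, then every $(k,t)$-simulation $(\star,\Gamma)$ of any AGM operator from an ignorant state has $S_\Gamma=\Omega$.*

*(b) If $k(t+1)<n$, then natural and lexicographic revision from the flat preorder have $(k,t)$-simulations of width at most $B(n,2k)$.*

The proof of (a) uses only inputs consistent with the current beliefs. For $k=1$, the obstacle thus arises from merely accumulating literals.

**Example 2.** Let $\Sigma=\{a,b,c\}$. The single layer $\{\bar a\bar b\bar c,\bar abc,a\bar bc,ab\bar c\}$ simulates ignorance for one literal input. After revision by $a$, the belief models are $a\bar bc$ and $ab\bar c$. To handle every second literal correctly, the new domain must contain all four models of $a$. But then (F) places $ab\bar c$ strictly below $abc$, so revision by $b$ yields the unwarranted belief $\neg c$.

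**Arbitrary Initial States.** The operator in Theorem 7(b) satisfies (F) by making each new domain disjoint from the new belief models. Some initial beliefs prevent this. Call $a\in N$ an *anchor* of $N\subseteq\Omega$ if some atom is true in $a$ and in no other world of $N$.

**Lemma 8.** *Let $(\star,\Gamma)$ be a $(k,t)$-simulation of $(*,\Psi)$ without additional atoms, with $t$ finite. If an anchor of $\mathrm{Mod}(\Psi)$ satisfies the $k$-terms $\tau_1,\dots,\tau_{t-1}$, then $M_{\Gamma\star\tau_1\star\dots\star\tau_{t-1}}\subseteq M_\Gamma$.*

While an anchor survives, every world needed in a later lowest layer must be present from the start. This yields the following trade-off.

**Theorem 9.** *Consider simulations without additional atoms, and let $t$ be finite.*

*(a) Every $(*,\Psi)$ has a $(k,t)$-simulation of width at most $B(n,k(t+1))$.*

*(b) Fix $k\ge2$ and $t\ge1$. There are non-empty sets $N_n\subseteq\Omega$ such that every $(k,t)$-simulation of any $(*,\Psi)$ with $\mathrm{Mod}(\Psi)=N_n$ has width at least $(1-o(1))\binom n{k(t+1)}$ as $n\to\infty$.*

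*(c) If $3\le t+1\le n/2$, there is a non-empty $N\subseteq\Omega$ such that every $(1,t)$-simulation of any $(*,\Psi)$ with $\mathrm{Mod}(\Psi)=N$ has width at least $\frac1{68}\binom n{t+1}$.*

Parts (a) and (b) match up to a factor $1+o(1)$. Part (c) lets $t$ grow with $n$. It matches (a) up to an absolute constant for $t+1\le n/3$, where $B(n,t+1)\le2\binom n{t+1}$.

## 5 Simulation with an Additional Atom

Both obstacles disappear if each revision can move the domain to the other value of a fresh atom.

**Theorem 10.** *Every $(*,\Psi)$ has a $(k,\infty)$-simulation with one additional atom and width at most $B(n,2k)$. For fixed $k\ge2$, this is optimal in the worst case up to a factor $1+o(1)$, even for $t=1$ and any number of additional atoms.*

The extra atom serves only to satisfy (F). If (F) is weakened to $K_\Gamma\cap S_\Gamma\subseteq M_\Gamma$, the construction works without it. The exponential bound of Theorem 7 is therefore due to the other inclusion in (F).

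Width counts ordered worlds, and the general construction also remembers the simulated state. For natural revision from ignorance, no such memory is needed.

**Proposition 11.** *Natural revision from the flat preorder has a $(k,\infty)$-simulation with one additional atom in which every state is just its triple $(K,S,\preceq)$, with $|K|,|S|\le B(n,2k)$.*

For fixed $k$, the whole epistemic state then has polynomial size.

## 6 Iteration Principles and Width

**Relation to Other Operator Classes.** Additional atoms do not give the two subclasses the same advantage.

**Theorem 12.** *Let $(\star,\Gamma)$ be a $(k,\infty)$-simulation of any AGM operator from an ignorant state, with any number of additional atoms. If $\star$ is credibility-limited or inherence-limited, its width is at least $2^n$.*

**Iteration Postulates.** SKB consider the eighteen postulates below. Those named DP come from Darwiche and Pearl (1997), those beginning with CL or CM from Booth et al. (2012), and the others from SKB. We write $\Gamma'=\Gamma\star\alpha$, $\mathit{Scp}=\mathit{Scp}(\Gamma)$ and $\mathit{Scp}'=\mathit{Scp}(\Gamma')$. Each postulate is read for all states and all consistent $\alpha,\beta$ over $\Sigma'$, short or not.

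| Postulate | If | then |
|---|---|---|
| DP1 | $\beta\models\alpha$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| DP2 | $\beta\models\neg\alpha$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| DP3 | $\Gamma\star\beta\models\alpha$ | $\Gamma'\star\beta\models\alpha$ |
| DP4 | $\Gamma\star\beta\not\models\neg\alpha$ | $\Gamma'\star\beta\not\models\neg\alpha$ |
| CLDP1 | $\beta\models\alpha$; $\beta\in\mathit{Scp}$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| CLDP2 | $\beta\models\neg\alpha$; $\alpha,\beta\in\mathit{Scp}$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| CLP | $\Gamma\star\beta\not\models\neg\alpha$; $\alpha,\beta\in\mathit{Scp}$ | $\Gamma'\star\beta\models\alpha$ |
| CLCD | $\beta\models\neg\alpha$; $\alpha\in\mathit{Scp}$; $\beta\notin\mathit{Scp}$ | $\beta\notin\mathit{Scp}'$ |
| CM1 | $\beta\models\alpha$; $\beta\in\mathit{Scp}$ | $\beta\in\mathit{Scp}'$ |
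| CM2 | $\beta\models\neg\alpha$; $\alpha,\beta\in\mathit{Scp}$ | $\beta\in\mathit{Scp}'$ |
| DLDP1 | $\beta\models\alpha$; $\alpha,\beta$ reasonable in $\Gamma$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| DLDP2 | $\beta\models\neg\alpha$; $\alpha,\beta$ reasonable in $\Gamma$ | $K_{\Gamma'\star\beta}=K_{\Gamma\star\beta}$ |
| FC | $\alpha\notin\mathit{Scp}$ | $\mathit{Scp}\subseteq\mathit{Scp}'$ |
| FR | $\alpha\notin\mathit{Scp}$ | $\mathit{Scp}'\subseteq\mathit{Scp}$ |
| SC | $\alpha\in\mathit{Scp}$ | $\mathit{Scp}\subseteq\mathit{Scp}'$ |
| SR | $\alpha\in\mathit{Scp}$ | $\mathit{Scp}'\subseteq\mathit{Scp}$ |
| DOC | $\beta\models\neg\alpha$; $\alpha\in\mathit{Scp}$ | $\beta\notin\mathit{Scp}'$ |
| COM | $\alpha\notin\mathit{Scp}$ | $\alpha\in\mathit{Scp}'$ |

**Definition 13.** A set of these postulates is *economical* if it is contained in one of the four sets
$$\{\text{DLDP1},\text{DLDP2},\text{FC}\}\cup\mathcal A\cup\mathcal B,$$
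where $\mathcal A$ is $\{\text{FR}\}$ or $\{\text{COM}\}$, and $\mathcal B$ is $\{\text{CLCD}\}$ or $\{\text{CLDP2},\text{CM2}\}$.

**Theorem 14.** *Let $k\ge2$, and let $\mathcal P$ be a set of the eighteen postulates.*

*(a) If $\mathcal P$ is not economical, then every $(k,\infty)$-simulation satisfying $\mathcal P$, of any AGM operator from an ignorant state, has width at least $2^{n-1}$. This holds with any number of additional atoms.*

*(b) If $\mathcal P$ is economical and $B(n,k)B(n,2k)<2^{n-k}$, then lexicographic revision from any total preorder has a $(k,\infty)$-simulation satisfying $\mathcal P$, with one additional atom and width at most $2B(n,k)B(n,2k)$.*

For fixed $k$, the inequality in (b) holds for all large $n$. So each set of postulates either permits polynomial width or excludes every width below $2^{n-1}$. The two analogues of the first Darwiche–Pearl postulates fall on opposite sides: CLDP1 forces exponential width, while CLDP2 does not.

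## 7 Summary and Future Work

We have measured how many worlds dynamic-limited revision can save while agreeing with AGM revision on short formulas. Over the original signature, faithfulness makes the worst-case cost grow with the number of revisions until all worlds are needed. One additional atom stops this growth. For unboundedly many revisions from ignorance, the saving requires a changing domain that is sometimes disjoint from the belief models.

Our lower bounds concern exact agreement and the number of ordered worlds. They do not exclude short symbolic descriptions of large domains, or smaller domains when errors are allowed. It also remains open whether the polynomial in Theorem 14(b) is optimal.

## Supplementary Material: Proofs

The following lemma is the bound of Samei et al. (2012), stated for formulas instead of terms. We include its algebraic proof.

**Lemma 15.** *Let each of $\phi_1,\dots,\phi_r$ depend on at most $d$ atoms of $\Sigma$. If there are worlds with $\omega_i\models\phi_i$, and $\omega_i\not\models\phi_j$ for $i<j$, then $r\le B(n,d)$.*

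*Proof.* The indicator functions of the $\phi_j$ are multilinear polynomials of degree at most $d$ in $n$ variables. Their values at the $\omega_i$ form a triangular matrix with unit diagonal. So they are linearly independent in a space of dimension $B(n,d)$. ∎

**Proof of Lemma 4.** The input $\top$ gives $M_\Gamma\approx_k\mathrm{Mod}(\Psi)$. Write a $2k$-term as $\tau\wedge\sigma$ with $k$-terms $\tau,\sigma$. If neither set meets $\tau$, neither meets $\tau\wedge\sigma$. Otherwise both meet $\tau$, and revision by $\tau$ yields $M_\Gamma\cap\tau$ and $\mathrm{Mod}(\Psi)\cap\tau$. These sets agree on whether they meet $\sigma$. ∎

**Proof of Lemma 6.** (a) Let $C$ be an inclusion-minimal $d$-core. For each $\omega\in C$, minimality gives a $d$-term $\tau_\omega$ and a world $\nu\in X\cap\tau_\omega$ such that $\omega$ is the only member of $C\cap\tau_\omega$ that is $\le\nu$. All other members of $C\cap\tau_\omega$ thus lie strictly above $\omega$. List $C$ in non-decreasing order and apply Lemma 15.

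(b) Let $\omega\in\min(X\cap\alpha,\le)$ satisfy an $e$-term $\sigma$. Some $k$-term $\tau$ is true in $\omega$ and entails $\alpha$. The core contains a model $\omega'\le\omega$ of $\tau\wedge\sigma$, and this world is minimal in $X\cap\alpha$. Hence $\min(C\cap\alpha,\le)=C\cap\min(X\cap\alpha,\le)$, and this set meets $\sigma$. ∎

**Conventions for the constructions.** Cores are chosen to satisfy Lemma 6(a), and inherit their order. A *triple* $(K,S,\preceq)$ consists of non-empty sets $K,S$ and a total preorder on $S$ satisfying (F). A state is a triple, possibly labelled with further information such as the past inputs.

Transitions that we do not specify follow a *default rule* and lead to an unlabelled state. If $S$ meets $\alpha$, replace $K$ by $\min(S\cap\alpha,\preceq)$, keep $S$, and revise $\preceq$ lexicographically. Otherwise keep the triple. This rule respects (F) and (LR).

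**Proof of Theorem 7.** (a) Partition $\Sigma$ into blocks $V_1,\dots,V_{s+1}$ of at most $k$ atoms, where $1\le s\le t$ and only $V_{s+1}$ may be empty. For $j\le s$, consider inputs $\tau_1,\dots,\tau_j$, where the term $\tau_i$ fixes exactly the atoms of $V_i$. Let $\Delta$ be the resulting state and $Q$ the set of common models of these inputs. The AGM state has models $Q$. So $K_\Delta\approx_kQ$, and in particular $\emptyset\ne K_\Delta\subseteq Q$.

We show $K_\Delta=Q$ by downward induction on $j$. For $j=s$, the set $K_\Delta$ meets every assignment to $V_{s+1}$, and each such assignment has exactly one model in $Q$.

Let $j<s$, and let $\tau$ be any assignment to $V_{j+1}$. By induction, $K_{\Delta\star\tau}=Q\cap\tau$. This differs from $K_\Delta$, which meets all assignments to $V_{j+1}$. So the first case of (LR) applies, and $Q\cap\tau\subseteq S_\Delta$. As $\tau$ was arbitrary,
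$$\emptyset\neq K_\Delta\subseteq Q\subseteq S_\Delta.$$
Now (F) gives $M_\Delta=K_\Delta$. Since this set meets $\tau$, we obtain $Q\cap\tau=K_{\Delta\star\tau}=K_\Delta\cap\tau$ for every $\tau$. Hence $K_\Delta=Q$. For $j=0$, the displayed inclusion gives $S_\Gamma=\Omega$.

(b) Let $\le_j$ be the preorder after $j<t$ inputs. Call an atom *idle* if none of these inputs depends on it. At least $n-k(t-1)\ge2k+1$ atoms are idle. Flipping an idle atom keeps every world in its layer. This holds for the flat preorder and is preserved, because at each step both $\Omega\cap\alpha$ and its set of minimal worlds are closed under the flip.

Let $E_j$ be the set of worlds whose number of true atoms is congruent to $j$ modulo 2. Every $2k$-term omits an idle atom, so $E_j$ is a $2k$-core of $\Omega$ under $\le_j$. Let $S_j$ be a $2k$-core of $E_j$, and put
$$K_0=\min(S_0,\le_0),\qquad K_{j+1}=\min(S_j\cap\alpha_{j+1},\le_j).$$
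Condition (F) holds for $j=0$ by definition. For $0<j<t$ it holds because $K_j\subseteq E_{j-1}$ is disjoint from $S_j$. The last input follows the default rule. Lemma 6(b) gives the required agreement, using $\alpha=\top$ for $K_0$. ∎

**Proof of Lemma 8.** Let $a$ be the anchor and $z$ its distinguishing atom. For $0\le i\le t-1$, let $K_i,M_i$ belong to the state after $\tau_1,\dots,\tau_i$. The AGM state then has models $N^i=\mathrm{Mod}(\Psi)\cap\tau_1\cap\dots\cap\tau_i$, which include $a$. Lemma 4 gives $M_i\approx_2N^i$.

So $M_i$ meets $z$ and satisfies $z\to\ell$ for every literal $\ell$ true in $a$. As there are no additional atoms, $a\in M_i$. For $i<t-1$, it follows that $K_{i+1}=M_i\cap\tau_{i+1}$ and $a\in K_{i+1}\cap M_{i+1}$. By (F), $M_{i+1}\subseteq K_{i+1}\subseteq M_i$. ∎

**Proof of Theorem 9.** (a) Let $\le_j$ be the AGM preorder after $j$ inputs, let $N^j$ be its lowest layer, and put $d_j=k(t+1-j)$. Starting from $K_0=N^0$, we maintain
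$$K_j\subseteq N^j\quad\text{and}\quad K_j\approx_{d_j}N^j.$$
For $j<t$, this makes $K_j\cup(\Omega\setminus N^j)$ a $d_j$-core of $\Omega$. Let $S_j$ be a $d_j$-core of that set. Its lowest layer is $S_j\cap N^j=S_j\cap K_j$, so (F) holds. By Lemma 6(b), $K_{j+1}=\min(S_j\cap\alpha_{j+1},\le_j)$ satisfies the invariant. The last input follows the default rule. Since $k\le d_j\le k(t+1)$ for all $j\le t$, this is a simulation of the stated width.

(b) Put $D=k(t+1)$, $h=D-2k$ and $m=\lfloor n^{1/D}\rfloor$, with $n$ large. Reserve the following $o(n)$ atoms of $\Sigma$:

- an atom $g$;
- atoms $c_{j,i}$ for $1\le j\le m$ and $1\le i\le D$;
- an atom $z_J$ for each $h$-element set $J\subseteq\{1,\dots,m\}$.

From the remaining atoms form disjoint blocks $P_1,\dots,P_m$ of a common size $b$, as large as possible. Then $mb=(1-o(1))n$. Call their members *main atoms*. A *selection* is a set of $D$ main atoms from distinct blocks.

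The set $N_n$ has two kinds of worlds. For each selection $X$, the world $\omega_X$ makes true exactly $X$, $g$, and those $c_{j,i}$ with $|X\cap(P_1\cup\dots\cup P_j)|\ge i$. For each $J$, the anchor $a_J$ makes true exactly $z_J$ and the atoms of $\bigcup_{j\in J}P_j$.

The $c_{j,i}$ form a sequential counter in the manner of Sinz (2005). For $j<l$, distinct $x,x'\in P_j$, $y\in P_l$ and $i<D$, the set $N_n$ satisfies the 4-clauses
$$\neg(g\wedge x\wedge x'),\qquad g\wedge x\to c_{j,1},$$
$$g\wedge c_{j,i}\wedge y\to c_{l,i+1},\qquad\neg(g\wedge c_{j,D}\wedge y).$$
The first two also hold for $j=m$. Since $2k\ge4$, Lemma 4 shows that $M_\Gamma$ satisfies all these clauses.

Consequently, a model of $g$ in $M_\Gamma$ has at most $D$ true main atoms. Indeed, $D+1$ of them would lie in blocks $j_1<\dots<j_{D+1}$. They would force $c_{j_1,1},\dots,c_{j_D,D}$ in turn, contradicting the last clause.

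Fix a selection $X=\{y_1,\dots,y_D\}$. Group its atoms consecutively into conjunctions $\tau_1,\dots,\tau_{t+1}$ of $k$ atoms each. Let $J$ index the blocks of $y_1,\dots,y_h$, and let $\Delta=\Gamma\star\tau_1\star\dots\star\tau_{t-1}$. The corresponding AGM models are $a_J$ and the $\omega_Y$ with $y_1,\dots,y_h\in Y$. This set satisfies $y_1,\dots,y_h$ and $y_D\to g$, and it meets $\tau_t\wedge\tau_{t+1}$.

By Lemma 4, some world of $M_\Delta$ makes $g$ and all of $X$ true. By Lemma 8 with anchor $a_J$, this world lies in $M_\Gamma$. Its true main atoms are therefore exactly $X$. Different selections give different worlds, so
$$|S_\Gamma|\ge\binom mD b^D=(1-o(1))\binom nD .$$

(c) Put $r=t+1$ and $b=\lfloor n/r\rfloor\ge2$. Partition $\Sigma$ into $\{z\}$, sets $P_1,P_2$ of size $b$, and a set $A$. Let $N$ consist of the anchor with true atoms $A\cup\{z\}$, and all worlds with true atoms $X\cup\{x,y\}$, where $X\subseteq A$, $|X|=r-2$, $x\in P_1$ and $y\in P_2$.

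Fix such $X,x,y$, and let $\Delta$ be reached by revising with the $t-1$ atoms of $X$. The corresponding AGM models meet $x\wedge y$. They satisfy every atom of $X$, the clauses $x\to\neg v$ for $v\notin X\cup\{x\}\cup P_2$, and the clauses $y\to\neg v$ for $v\in P_2\setminus\{y\}$. By Lemma 4, $M_\Delta$ contains the world with true atoms $X\cup\{x,y\}$. By Lemma 8, so does $M_\Gamma$. Thus $|S_\Gamma|\ge b^2\binom{n-1-2b}{r-2}$.

It remains to estimate this number. Since $br/n\ge2/3$ and $r\ge3$,
$$\frac{b^2\binom{n-2}{r-2}}{\binom nr}=\frac{b^2r(r-1)}{n(n-1)}\ge\frac8{27}.$$
From $n\ge br$ and $(r-2)(b-2)\ge0$ we get $\frac{2b-1}{n-r+1}\le\frac3{r+1}$. Therefore
$$\frac{\binom{n-1-2b}{r-2}}{\binom{n-2}{r-2}}=\prod_{j=0}^{r-3}\Big(1-\frac{2b-1}{n-2-j}\Big)\ge\Big(1+\frac3{r-2}\Big)^{-(r-2)}\ge e^{-3}.$$
Finally, $8/(27e^3)>1/68$. ∎

**Proof of Theorem 10.** Write worlds over $\Sigma\cup\{z\}$ as pairs in $\Omega\times\{0,1\}$. For each consistent AGM state $\Phi$, fix a $2k$-core $C_\Phi$ of $\Omega$ under $\le_\Phi$. A state labelled $(\Phi,p)$ has domain $C_\Phi\times\{p\}$. Start with label $(\Psi,0)$ and with $K$ equal to the lowest layer.

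On a $k$-input $\alpha$, compute the new belief models by (LR) and change the label to $(\Phi*\alpha,1-p)$. The new belief models have $z=p$ and the new domain has $z=1-p$, so (F) holds. Lemma 6(b) gives agreement after every input.

If $z$ is omitted, we still have $K\subseteq\mathrm{Mod}(\Phi)$ and $M=S\cap\mathrm{Mod}(\Phi)$. This proves the remark on weakening (F).

For optimality, take $t=1$ in the proof of Theorem 9(b). Then $\Delta=\Gamma$, so Lemma 8 is not needed, and the rest of that proof allows additional atoms. ∎

**Proof of Proposition 11.** Call a preorder *reachable* if natural revision produces it from the flat preorder by $k$-inputs. Its *table* maps each $k$-input $\beta$ to $T(\beta)=\min(\Omega\cap\beta,\le)$. Revision by $\alpha$ changes this entry to $T(\alpha)\cap\beta$ if that set is non-empty, and otherwise leaves it unchanged.

So the new table depends only on the old table and $\alpha$. By induction, every entry is definable by $k$-clauses. It is therefore determined by the $k$-terms it meets.

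Say that a triple *fits* a reachable preorder if $z$ is constant on $S$ and $\min(S\cap\beta,\preceq)\approx_kT(\beta)$ for every $k$-input $\beta$. All reachable preorders fitted by one triple have the same table.

Take as states the triples with $|K|,|S|\le B(n,2k)$. For each one that fits a reachable preorder, fix such a preorder. On $k$-inputs, use it and the value of $z$ on $S$ in place of the label in the proof of Theorem 10. Start with the initial triple of that proof. By Lemma 6(b) and induction, each triple reached by $k$-inputs fits the preorder actually reached by natural revision. ∎

**Notation for Theorems 12 and 14(a).** Fix a $(k,\infty)$-simulation $(\star,\Gamma)$ from an ignorant state. Let $u$ range over sequences $\ell_1\dots\ell_j$ with $j\le n$ and $\ell_i\in\{x_i,\neg x_i\}$. Write $\Gamma_u,K_u,S_u,M_u$ for the resulting state and its components.

By Definition 3 and Lemma 4, $K_u$ and $M_u$ are non-empty and satisfy all literals of $u$. If $|u|<n$, both sets meet each literal $\ell$ on the next atom. Together with Proposition 2, this gives, for $|u|<n$,
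$$K_{u\ell}=M_u\cap\ell,\qquad |K_u|\ge2,\qquad \varphi_\omega\in\mathit{Scp}(\Gamma_u)\iff\omega\in S_u. \tag{1}$$
Call $u$ *grounded* if $K_u\cap S_u\ne\emptyset$.

**Lemma 16.** *Let $i\in\{0,1\}$. If every $u$ with $i<|u|<n$ is grounded, the width is at least $2^{n-i}$.*

*Proof.* For grounded $u\ell$, (F) and (1) give $M_{u\ell}\subseteq K_{u\ell}\subseteq M_u$. So if $|u|=i$, then $M_u$ contains $K_v$ for all $2^{n-i}$ extensions $v$ of length $n$. These sets are non-empty and pairwise disjoint. ∎

**Proof of Theorem 12.** For a credibility-limited operator, $K_{u\ell}\subseteq S_{u\ell}$ by definition. For an inherence-limited operator, $K_{u\ell}\subseteq S_u=S_{u\ell}$. Apply Lemma 16 with $i=0$. ∎

**Proof of Theorem 14(a).** A set that is not economical falls under at least one of the following cases. In the first three, let $|u\ell|<n$ and $\omega\in K_{u\ell}=M_u\cap\ell$. We show $\omega\in S_{u\ell}$, so that $u\ell$ is grounded.

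*DP1, CLDP1, CM1 or SC.* Both $\ell$ and $\varphi_\omega$ are in $\mathit{Scp}(\Gamma_u)$, and $\varphi_\omega\models\ell$. Each postulate yields $\varphi_\omega\in\mathit{Scp}(\Gamma_{u\ell})$. By (1), $\omega\in S_{u\ell}$. Apply Lemma 16 with $i=0$.

*DP4 or CLP.* Revision of $\Gamma_{u\ell}$ by $\neg\ell$ must change the beliefs, so there is $\nu\in S_{u\ell}\cap\neg\ell$. Let $\beta=\varphi_{\omega,\nu}$. As $\omega\in M_u$, we have $\Gamma_u\star\beta\not\models\neg\ell$ and $\ell,\beta\in\mathit{Scp}(\Gamma_u)$. If $\omega\notin S_{u\ell}$, then $K_{\Gamma_{u\ell}\star\beta}=\{\nu\}$, contradicting either postulate. Apply Lemma 16 with $i=0$.

*DP3.* Let $u$ be non-empty, with first literal $\ell_1$. Since $k\ge2$, revision of $\Gamma_{u\ell}$ by $\neg\ell_1\wedge\neg\ell$ succeeds. So $S_{u\ell}$ contains a model $\nu$ of this term. As $\nu\notin M_u$, revision of $\Gamma_u$ by $\beta=\varphi_{\omega,\nu}$ yields $\{\omega\}$. DP3 gives $\Gamma_{u\ell}\star\beta\models\ell$, which requires $\omega\in S_{u\ell}$. Apply Lemma 16 with $i=1$.

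*SR.* By (1), $S_{u\ell}\subseteq S_u$ for $|u|<n$. So $S_\Gamma$ contains the $2^n$ disjoint non-empty sets $K_v$ with $|v|=n$.

*DP2.* Suppose $\omega\notin S_\Gamma$, and let $\ell$ be the literal on $x_1$ that is false in $\omega$. Then $K_{\Gamma\star\varphi_\omega}=K_\Gamma$ meets both $\ell$ and $\neg\ell$. But $K_{\Gamma\star\ell\star\varphi_\omega}$ is $\{\omega\}$ or $K_{\Gamma\star\ell}$, and neither meets both. This contradicts DP2, so $S_\Gamma$ contains all worlds.

*DOC.* The postulate gives $\neg x_1\notin\mathit{Scp}(\Gamma\star x_1)$, so no simulation exists.

*FR and COM.* If a consistent $\alpha$ were outside $\mathit{Scp}(\Gamma)$, we would have $\alpha\in\mathit{Scp}(\Gamma\star\alpha)\subseteq\mathit{Scp}(\Gamma)$. So, by (1), $S_\Gamma$ contains all worlds.

*CLCD and one of CM2, CLDP2.* CLDP2 implies CM2, so assume CM2. Let $0<|u|<n$, $\alpha=\neg\ell_1$ and $\beta=\varphi_{K_u}$. Then $\alpha,\beta\in\mathit{Scp}(\Gamma_u)$ and $\beta\models\neg\alpha$, so $\beta\in\mathit{Scp}(\Gamma_u\star\alpha)$. That state is consistent and believes $\alpha$, so it does not believe $\beta$. Hence its domain contains some $\omega\in K_u$. By contraposition, CLCD gives $\varphi_\omega\in\mathit{Scp}(\Gamma_u)$. By (1), $u$ is grounded. Apply Lemma 16 with $i=0$. ∎

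**Proof of Theorem 14(b).** Fix $\mathcal A$ and $\mathcal B$ as in Definition 13, and let $z$ be the additional atom.

*Construction.* Labels are total preorders on $\Omega$. The initial triple is that of Theorem 10, labelled by the initial preorder. On input $\alpha$, a state with triple $(K,S,\preceq)$ changes as follows.

Suppose first that $S$ does not meet $\alpha$. If $\mathcal A=\{\text{COM}\}$ and $\alpha$ is consistent and not believed, keep $K$, add one model of $\alpha$ to $S$, and choose any order satisfying (F). Otherwise keep the triple. The successor is unlabelled.

Now suppose that $S$ meets $\alpha$. Put $K'=\min(S\cap\alpha,\preceq)$. The new domain $S'$ consists of three disjoint parts, each strictly below the next:
$$F,\qquad S\cap\neg\alpha\ \text{ with its old order},\qquad H.$$
The part $H$ is the single layer $K$ if $\mathcal B=\{\text{CLDP2},\text{CM2}\}$, $K\cap S=\emptyset$ and $K\cap\alpha=\emptyset$. Otherwise $H$ is empty. There are two cases for $F$.

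1. If the state has a label $\le$ and $\alpha$ is a $k$-input, let $F=C\times\{p\}$. Here $C$ is a $2k$-core of $\Omega\cap\alpha$ under $\le$, and $p$ is opposite to the value of $z$ on $K'$. The new label is the lexicographic revision of $\le$ by $\alpha$.
2. Otherwise, let $F=S\cap\alpha$ with its old order. The successor is unlabelled.

In case 1, $K'\cap S'=\emptyset$. In case 2, $K'$ is the lowest layer of $S'$. So (F) holds, once we know that $z$ is constant on $K'$ in case 1.

*Simulation.* We claim that each state reached by $k$-inputs has a label $\le$ and an initial segment $R$ of the layers of $S$ such that:

- each layer of $R$ has at most $B(n,2k)$ worlds and a constant value of $z$;
- $\min(R\cap\beta,\preceq)\approx_k\min(\Omega\cap\beta,\le)$ for every $k$-input $\beta$.

Initially, take $R=S$. Given the claim, $R$ meets every $k$-input $\alpha$, so $K'$ lies in one layer of $R$. Thus case 1 is well defined and gives the correct beliefs.

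For the successor, take $R'=F\cup(R\cap\neg\alpha)$, which inherits the first property. If $\alpha\wedge\beta$ is consistent, the minimal models of $\beta$ under the new label are $\min(\Omega\cap\alpha\cap\beta,\le)$, and Lemma 6(b) applies to $C$. If $\beta\models\neg\alpha$, neither side of the second property changes. This proves the claim.

*Width.* Consider $k$-inputs $\alpha_1,\dots,\alpha_j$ and put $\alpha_0=\top$. Let $F_i$ and $K_i$ be the first part and the belief models produced at step $i$, where $F_0$ is the initial domain. Both sets satisfy $\alpha_i$ and have at most $B(n,2k)$ worlds.

Consider the most recent insertion of a world of the final domain. It entered either as a member of $F_i$ at step $i$, or as a member of $H=K_i$ at step $i+1$. In both cases it falsifies $\alpha_{i+1},\dots,\alpha_j$. By Lemma 15, at most $B(n,k)$ indices $i$ occur in this way. So the width is at most $2B(n,k)B(n,2k)$.

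*Postulates.* We use Proposition 2 throughout. If $\alpha\notin\mathit{Scp}$, only FC and $\mathcal A$ impose conditions. Either the triple is kept, which gives FC and FR, or a model of $\alpha$ is added with $K$ unchanged, which gives FC and COM. If $\alpha\in\mathit{Scp}$ but $S$ does not meet $\alpha$, the triple is kept and the remaining postulates hold trivially. So assume that $S$ meets $\alpha$.

For DLDP1, note that a $k$-input has at least $2^{n+1-k}$ models over $\Sigma\cup\{z\}$. By hypothesis this exceeds the width, so in case 1 the input is not reasonable. In case 2, the set $S\cap\alpha$ and its order are preserved.

If $\beta\models\neg\alpha$ and $S$ meets $\beta$, then $S\cap\beta$ and $S'\cap\beta$ have the same minimal worlds, because $H$ lies on top. This gives DLDP2.

Let $\mathcal B=\{\text{CLDP2},\text{CM2}\}$. For CLDP2, the remaining case is a formula $\beta\models\neg\alpha$ that is believed but has no model in $S$. Then $H=K$ and $S'\cap\beta=K$. Revision by $\beta$ yields $K$ both before and after $\alpha$. So CLDP2 holds, and CM2 follows.

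Finally, let $\mathcal B=\{\text{CLCD}\}$, so that $H=\emptyset$. If $\beta\models\neg\alpha$ and $\beta\notin\mathit{Scp}$, then $S'\cap\beta=S\cap\beta=\emptyset$. Also, $K'$ is a non-empty set of models of $\alpha$, so $\beta$ is not believed afterwards. Hence $\beta\notin\mathit{Scp}'$. ∎
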